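\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[inline]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\ts}{{\rm ts}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\title{Train-Test Mismatch for Arbitrary Learners of\\ Generalized Linear Models in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact formulas for the generalization error of high-dimensional generalized linear models are usually derived for one class of algorithms at a time. We ask what can be said about train-test mismatch for all algorithms at once. In the model of Emami et al., the training and test covariances share a uniformly random eigenbasis. We show that, in the generalization error of any learner, the test covariance can be replaced by an explicit function of the sample covariance. The learner need not be convex, continuous or convergent. As a consequence, we find the exact range of the factor by which mismatch can multiply the excess risk. The failure probability is exponentially small in the number of features $p$. The results therefore survive any $o(p)$ bits of side information about the population, and we show that they break down at $\delta p$ bits for every $\delta>0$. The main step is an exponential concentration theorem for arbitrary linear combinations of sample eigenvectors, which needs no edge or bulk regularity of the spectrum.
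\end{abstract}

\section{Introduction}

A learned model is often used on data whose distribution differs from that of its training set. It is then important to know how much of the resulting change in error is under the control of the learning algorithm.

We study this question for generalized linear models (GLMs),
\begin{equation}\label{eq:glm}
y=\phi_{\rm out}(\langle x,w^0\rangle,d),
\end{equation}
with features $x\in\R^p$, true weights $w^0$ and noise $d$. Emami et al.\ \cite{emami} introduced a model of mismatch in which the training and test features are Gaussian, with different covariance eigenvalues and a common, uniformly random eigenbasis. They computed the asymptotic test error of regularized empirical risk minimization, assuming that a certain message passing algorithm converges.

The random eigenbasis is what makes their message passing analysis possible. It also has a statistical meaning: the learner does not know in which directions the test distribution will differ. It is not entirely ignorant either, since $N\asymp p$ training samples carry order $p^2$ bits about the eigenbasis. This suggests two questions. \emph{Over all learning algorithms, how much can mismatch hurt, and how much can it help? How much must a learner be told about the population before these limits change?}

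For example, let half of the training variances equal $1$ and half equal $4$, let the two values be exchanged at test time, and let $p=2N$. Comparing the covariances shows that mismatch multiplies the excess squared error by a factor in $[1/4,4]$, and a learner that knows the eigenbasis can realize any such factor. We will see that the range for learners that see the training data and $o(p)$ further bits is $[r_-,3/2]$, with $r_-\approx0.326$.

\paragraph*{Summary of Contributions.}
Theorem~\ref{thm:main} answers both questions. It gives
\begin{enumerate*}[label=(\roman*)]
\item a formula for the generalization error of an arbitrary learner in which the population eigenbasis does not appear;
\item the exact range of the mismatch factor, which does not depend on the link function, the noise or the true weights; and
\item the sharp order, $p$, of the side information needed to leave this range.
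\end{enumerate*}
The result rests on Theorem~\ref{thm:profile}, which describes how any data-dependent vector is spread over the population spectrum, outside an event of probability $e^{-cp}$.

\paragraph*{Prior Work.}
Since \cite{emami}, exact asymptotics have been obtained for wider classes of convex problems \cite{gerbelot,loureiro}, for some non-convex problems \cite{vilucchio,liu}, and for continuous spectral filters \cite{stark}. Under covariate shift, relations between in-distribution and out-of-distribution risk are known for random feature regression \cite{tripuraneni} and for ridge-regularized estimators \cite{lejeune,patil}. Each of these works uses the form of the estimator.

Our formula involves the overlap kernel of Ledoit and P\'ech\'e \cite{lp}, who identified it by averaging over order $p$ eigenvectors. Its Bayesian interpretation under a rotationally invariant prior, and its use for out-of-sample risk, are reviewed in \cite{bun}. The closest results to ours concern individual matrix elements $u_i\tran Tu_j$ of a fixed matrix $T$ between sample eigenvectors. Lin and Pan \cite{linpan} determine them up to errors between about $N^{-1/2}$ and $N^{-1/6}$, with failure probability $N^{-L}$ for any fixed $L$, for spectra with regular bulk and edges; see also \cite{ding,nyk}, and \cite{ceh} for additive deformations. For such spectra, away from the null space and without side information, convergence in probability in Theorem~\ref{thm:main}(a) could be deduced from \cite{linpan} by randomizing the signs of the eigenvectors. Entrywise estimates do not give the exponential bound that is needed to reach $o(p)$ bits. Those works allow non-Gaussian data and give rates of convergence, which we do not. Large deviations at speed $p$ for the top eigenvector of a rank-one spiked model were proved in \cite{biroli}.

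The passage from an exponential tail bound to a mutual information bound is standard \cite{russo,xu,bassily}. There, the information is measured about the sample. Here the learner may memorize the sample, and the information is measured about the population.

\paragraph*{Changes of Variables on the Orthogonal Group.}
Given the data, the eigenbasis has an explicit law on the orthogonal group, and we study this law directly. An integration by parts along the vector fields of the Manakov top \cite{manakov} shows that distant parts of the sample spectrum do not interact. It yields a tail bound as in Stein's method for concentration \cite{chatterjee}. A reflection then moves each remaining piece of the vector onto one eigenvector. Finally, a Kac--Rice type formula reduces the study of one eigenvector to a scalar variational problem.

\section{Mismatch and Learners: System Model}\label{sec:model}

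We use the model of \cite{emami}, with the training variances bounded away from zero.

\medskip\noindent\textbf{Large system limit:}
We let $N\to\infty$ with $p/N\to\beta\in(0,\infty)$, and write $\alpha=1/\beta$.

\medskip\noindent\textbf{Covariances:}
Let $V$ be Haar distributed on the $p\times p$ orthogonal group. The training and test covariances are $\Sigma/p$ and $T/p$, where
\[
\Sigma=V\tran\diag(\sigma)V,\qquad T=V\tran\diag(t)V .
\]
The numbers $\sigma_i\in[a,b]$ and $t_i\in[0,b]$ are deterministic, and $0<a<b$ are fixed. The empirical law of the pairs $(\sigma_i,t_i)$ converges weakly to the law of a pair $(S_\tr^2,S_\ts^2)$. We write $H$ for the law of $S_\tr^2$, and $\bar t(\sigma)=\E[S_\ts^2\mid S_\tr^2=\sigma]$.

\medskip\noindent\textbf{Training data:}
The data matrix is $X=U\diag(\sigma)^{1/2}V$, where $U\in\R^{N\times p}$ is independent of $V$ and has i.i.d.\ $\mathcal N(0,1/p)$ entries. The outputs $y$ follow \eqref{eq:glm}, with $(w^0,d)$ independent of $(U,V)$. The matrix $G=X\tran X$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ and orthonormal eigenvectors $u_1,\dots,u_p$. Their signs, and the basis of $\ker G$, are chosen uniformly at random.

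\medskip\noindent\textbf{Learner:}
A learner is any random vector $\wh w\in\R^p$. Its \emph{side information}, in nats, is the conditional mutual information
\[
I_N=I(V;\wh w\mid X,w^0,d).
\]
Every algorithm, deterministic or randomized, that uses only $(X,y)$ has $I_N=0$. If it also receives a message with at most $m$ possible values, then $I_N\le\log m$. This covers selection among $m$ trained models by their exact test errors. Since $V$ is independent of $(w^0,d)$ given $X$, every function $e$ of $(X,w^0,d,\wh w)$ satisfies $I(V;e\mid X)\le I_N$.

\medskip\noindent\textbf{Generalization error:}
For a fresh point $x_\ts\sim\mathcal N(0,T/p)$ with independent noise $D$, the prediction is $\phi(\langle x_\ts,\wh w\rangle)$. Averaging a loss $f_\ts$ over the test sample gives
\[
\mathcal E_\ts=\Phi(M),\qquad M=\tfrac1p[w^0\ \wh w]\tran\,T\,[w^0\ \wh w],
\]
where $\Phi(M)=\E f_\ts(\phi_{\rm out}(Z,D),\phi(\wh Z))$ with $(Z,\wh Z)\sim\mathcal N(0,M)$ independent of $D$.

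\section{Learning with an Unknown Eigenbasis}\label{sec:tools}

\paragraph*{Posterior Law.}
Let $A=\diag(\sigma)^{-1}$. By Bayes' rule, the density of $V$ given $X$, with respect to Haar measure, is
\begin{equation}\label{eq:post}
\rho(V)\propto\exp\big(-\tfrac p2\Tr(AVGV\tran)\big).
\end{equation}
We call a random vector $v$ \emph{blind} if $I(V;v\mid X)=0$. For a blind $v$, \eqref{eq:post} is also the density of $V$ given $(X,v)$.

\paragraph*{Profiles.}
The \emph{profile} of a unit vector $v$ is the probability measure $P_v=\sum_i(Vv)_i^2\delta_{\sigma_i}$, so that $v\tran f(\Sigma)v=\int f\,dP_v$. To describe the profile of a sample eigenvector with eigenvalue $\lambda\ge0$, define for probability measures $\nu$ on $[a,b]$
\[
J_\lambda(\nu)=-\KL(H\|\nu)-\lambda\int\sigma^{-1}d\nu-\alpha\log\int\sigma\,d\nu .
\]
The last term is convex, so concavity cannot be used to show that the maximizer is unique. We also need
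\[
\psi(z)=\alpha z-z\int\frac{\sigma\,dH}{\sigma-z},\qquad
\Gamma=\Big\{\omega\in\mathbb C:\ \operatorname{Im}\omega>0,\ \int\frac{\sigma^2dH}{|\sigma-\omega|^2}=\alpha\Big\}.
\]

\begin{lemma}\label{lem:var}
For every $\lambda\ge0$, $J_\lambda$ has a unique maximizer $K_\lambda$, and $\lambda\mapsto K_\lambda$ is weakly continuous. Moreover:
\begin{enumerate}[label=(\alph*)]
\item If $\omega\in\Gamma$, then $\lambda=\psi(\omega)$ is real and positive, and
\[
K_\lambda(d\sigma)=\frac{|\omega|^2\,\sigma}{\lambda\,|\sigma-\omega|^2}\,H(d\sigma).
\]
\item If $\beta\ge1$, then $K_0(d\sigma)\propto H(d\sigma)/(\sigma+\kappa)$, where $\kappa\ge0$ solves $\int\frac{\sigma}{\sigma+\kappa}\,dH=\alpha$.
\end{enumerate}
\end{lemma}

The two formulas are the kernel of \cite{lp}. The variational definition extends it to edges, gaps and outliers.

\paragraph*{The Mismatch Interval.}
Let $\mu$ be the limiting eigenvalue distribution of $G$. On $(0,\infty)$ it has a continuous density, which is positive exactly on $\psi(\Gamma)$ \cite{sc}. Also, $0\in\supp\mu$ if and only if $\beta\ge1$. Let $\lambda^\flat$ be the point of $\supp\mu$ nearest to $\lambda$, taking the smaller one in case of a tie. Under Assumption~\ref{as:spec} below, $K_{\lambda^\flat}$ has a bounded density with respect to $H$, and we set
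\[
h_\ts(\lambda)=\int\bar t\,dK_{\lambda^\flat},\qquad h_\tr(\lambda)=\int\sigma\,dK_{\lambda^\flat}.
\]
By Lemma~\ref{lem:var}, the values of $h_\ts/h_\tr$ at $\psi(\omega)$ and, for $\beta\ge1$, at $0$ are
\begin{equation}\label{eq:r}
r(\omega)=\beta\,\E\frac{S_\tr^2S_\ts^2}{|S_\tr^2-\omega|^2},\qquad
r_0=\beta\,\E\frac{S_\ts^2}{S_\tr^2+\kappa}.
\end{equation}
Let $[r_-,r_+]$ be the smallest closed interval that contains $r(\Gamma)$ and, when $\beta\ge1$, also $r_0$.

\section{Main Result}\label{sec:main}

There is one assumption on the test loss and one on the training spectrum.

\begin{assumption}\label{as:loss}
The function $\Phi$ is continuous on the positive semidefinite $2\times2$ matrices.
\end{assumption}

\begin{assumption}\label{as:spec}
(a) $\max_i\dist(\sigma_i,\supp H)\to0$.
(b) For every $x\in\supp H$, $\int\sigma^2(\sigma-x)^{-2}dH>\alpha$, the value $+\infty$ being allowed.
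\end{assumption}

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, let Assumptions~\ref{as:loss} and~\ref{as:spec} hold.
\begin{enumerate}[label=(\alph*)]
\item For every $\varepsilon>0$ there are $c>0$ and $N_0$ such that, for $N\ge N_0$ and every random unit vector $v$,
\[
\Prob\big(|v\tran Tv-v\tran h_\ts(G)v|>\varepsilon\big)\le
\begin{cases}
e^{-cp}&\text{if $v$ is blind},\\[2pt]
\dfrac{I(V;v\mid X)+\log2}{cp}&\text{in general.}
\end{cases}
\]
\item If $I_N=o(p)$ and $(\|w^0\|^2+\|\wh w\|^2)/p$ is bounded in probability, then
\[
\mathcal E_\ts-\Phi\Big(\tfrac1p[w^0\ \wh w]\tran\,h_\ts(X\tran X)\,[w^0\ \wh w]\Big)\to0\quad\text{in probability.}
\]
\item If $I(V;e\mid X)=o(p)$, then for every $\varepsilon>0$, with probability tending to one,
\[
(r_--\varepsilon)\,e\tran\Sigma e\ \le\ e\tran Te\ \le\ (r_++\varepsilon)\,e\tran\Sigma e .
\]
Every $r\in[r_-,r_+]$ is the limit in probability of $e\tran Te/e\tran\Sigma e$ for some blind $e$.
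\item Suppose that $S_\ts/S_\tr$ is not almost surely constant. There is $c>0$ such that, for every $\delta\in(0,1)$, there are vectors $e_\pm$ with $I(V;e_\pm\mid X)\le\delta p$ for which, with probability tending to one,
\[
\frac{e_+\tran Te_+}{e_+\tran\Sigma e_+}\ge r_++c\delta,\qquad
\frac{e_-\tran Te_-}{e_-\tran\Sigma e_-}\le r_--c\delta .
\]
\end{enumerate}
\end{theorem}

Part (a) says that $T$ and $h_\ts(G)$ agree on any vector that a learner can find. The two matrices are generally far apart in operator norm.

Part (b) is the counterpart of the error formula in \cite[Theorem~1]{emami}. It applies equally to global minimizers of non-convex objectives, to iterations that do not converge, and to exhaustive search. It does not predict $\wh w$, as a state evolution does for a particular algorithm. It shows that the coordinates of $w^0$ and $\wh w$ along the sample principal components determine the error under every test spectrum.

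Part (c), applied to $e=\wh w-w^0$, bounds the factor by which mismatch multiplies the squared error of the linear predictor. Part (d) shows that the condition $o(p)$ cannot be relaxed.

The core of the proof is the following result, which does not require Assumption~\ref{as:spec}. It allows outliers, cusps, any number of spectral bands, and the interpolation threshold $\beta=1$. We write $W_1$ for the Wasserstein-1 distance.

\begin{theorem}\label{thm:profile}
In the model of Section~\ref{sec:model}, for every $\varepsilon>0$ there are $c>0$ and $N_0$ such that, for $N\ge N_0$ and every blind unit vector $v$,
\[
\Prob\Big(W_1\Big(P_v,\ \sum_{k=1}^p(u_k\tran v)^2K_{\lambda_k}\Big)>\varepsilon\Big)\le e^{-cp}.
\]
\end{theorem}

\paragraph*{Remarks on Assumptions.}
Assumption~\ref{as:loss} is used only in part (b), and it follows from the pseudo-Lipschitz condition of \cite{emami}. Assumption~\ref{as:spec}(b) holds when $H$ has finite support, or has a density bounded below on a finite union of intervals that support it.

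If $t_i=f(\sigma_i)$ for a continuous $f$, which includes the matched case, then Theorem~\ref{thm:profile} gives parts (a) and (b) without Assumption~\ref{as:spec}, with $h_\ts(\lambda)=\int f\,dK_\lambda$. For general $t_i$, some such assumption is necessary. One large outlier $\sigma_i$ has non-vanishing overlap with $u_1$ \cite{paul}, so $u_1\tran Tu_1$ depends on the single number $t_i$, which the limiting law does not record.

Our proofs use Gaussian features and $a>0$, and they do not give an explicit constant $c$.

\section{Special Cases}

\paragraph*{Excess Risk.}
Suppose that $w^0$ has finite second moments, and let $\bar w=\E[w^0\mid X,y]$. Consider learners computed from $(X,y,V)$ and independent randomness. Since $\E[w^0\mid X,y,V,\wh w]=\bar w$, the conditional squared error of $\langle x,\wh w\rangle$ as an estimate of $\langle x,w^0\rangle$ exceeds that of the Bayes rule by
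\[
L_\tr=\tfrac1p(\wh w-\bar w)\tran\Sigma(\wh w-\bar w),\qquad
L_\ts=\tfrac1p(\wh w-\bar w)\tran T(\wh w-\bar w),
\]
for a fresh $x$ from the training and the test distribution, respectively.

\begin{corollary}\label{cor:cone}
Under Assumption~\ref{as:spec}, the limits in probability of $(L_\tr,L_\ts)$ that are attainable as constants with $I_N=o(p)$ form exactly the cone $\{(\ell,r\ell):\ell\ge0,\ r_-\le r\le r_+\}$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main}(c) to $\wh w-\bar w$. For the converse take $\wh w=\bar w+s\sqrt p\,e$, with $s\ge0$ and $e$ the unit vector constructed in the proof of part (c), for which $e\tran\Sigma e$ converges to a positive constant.
\end{proof}

\paragraph*{Two Variances.}
In the example of the Introduction, $\beta=2$ and $(S_\tr^2,S_\ts^2)$ is uniform on $\{(1,4),(4,1)\}$. Then $\kappa=2$ and $r_0=3/2$. For $\omega\in\Gamma$, put $\theta=|1-\omega|^{-2}$. Then $16|4-\omega|^{-2}=1-\theta$ and $r(\omega)=4\theta+(1-\theta)/4$. By the triangle inequality for the points $1,4,\omega$, the possible values of $\theta$ are those with
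\[
\big|4(1-\theta)^{-1/2}-\theta^{-1/2}\big|<3 .
\]
This is an interval with endpoints near $0.0202$ and $0.307$, on which $r(\omega)$ runs from about $0.326$ to about $1.40$. Hence $r_+=3/2$ and $r_-\approx0.326$.

\paragraph*{Strong Over-parameterization.}
Over-parameterization was found in \cite{tripuraneni} to make random feature regression more robust to shift. In the present model, a statement of this kind holds for every learner.

\begin{corollary}
As $\beta\to\infty$, $[r_-,r_+]$ converges to the interval with endpoints
\[
\E S_\ts^2/\E S_\tr^2\qquad\text{and}\qquad\E[S_\ts^2S_\tr^2]/\E S_\tr^4 .
\]
In particular, if $S_\tr$ and $S_\ts$ have the same law, then $r_+\to1$, however they are coupled.
\end{corollary}
\begin{proof}
The defining equations force $\kappa\to\infty$ and $\inf_\Gamma|\omega|\to\infty$. Use the same equations to write each expression in \eqref{eq:r} as a ratio of two expectations, and pass to the limit. The last claim follows from the Cauchy--Schwarz inequality.
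\end{proof}

\paragraph*{Few Principal Components.}
A learner that knows $V$ still cannot leave the interval with an error vector made of a small fraction of the sample eigenvectors. The next result extends the entrywise convergence in \cite{linpan}, for Gaussian data and the present $T$, to all principal submatrices of linear size.

\begin{corollary}
Under Assumption~\ref{as:spec}, for every $\varepsilon>0$ there are $\delta,c>0$ such that, for large $N$, with probability at least $1-e^{-cp}$,
\[
\max_{|\mathcal I|\le\delta p}\ \big\|\big(u_i\tran Tu_j-\mathbf 1_{i=j}h_\ts(\lambda_i)\big)_{i,j\in\mathcal I}\big\|\le\varepsilon .
\]
\end{corollary}
\begin{proof}
Let $k=\lfloor\delta p\rfloor$. The norm of a symmetric $k\times k$ matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net of the sphere, and there is such a net with at most $9^k$ points. Apply Theorem~\ref{thm:main}(a) with $\varepsilon/2$ to the resulting $\binom pk9^k$ blind vectors, and take $\delta$ small.
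\end{proof}

\section{Conclusions}

When the population eigenbasis is unknown, the effect of mismatch on a GLM is governed by one function of the sample covariance, whatever the learning algorithm. This function gives the exact range of the mismatch factor, and order $p$ bits of side information are necessary and sufficient to leave that range. The exact range at $\delta p$ bits, and the extension to non-Gaussian features, remain open.

\appendix

\section{Conventions and Standard Facts}

An event is \emph{overwhelming} if it fails with probability at most $e^{-cp}$ for all $N\ge N_0$, where $c>0$ and $N_0$ do not depend on the blind vector under consideration. Constants $C$ depend only on $a,b,\alpha$ and $H$.

If $U'$ consists of $k$ columns of $U$, then by \cite{ds}, with probability at least $1-2e^{-ps^2/2}$,
\begin{equation}\label{eq:ds}
\big\|({U'}\tran U')^{1/2}-\sqrt{N/p}\,I\big\|\le\sqrt{k/p}+s .
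\end{equation}
In particular, the event $\|G\|\le\Lambda:=b(\sqrt\alpha+3)^2$ is overwhelming.

The next lemma is a form of the large deviation principle for Dirichlet weights; compare \cite{ganesh}.

\begin{lemma}\label{lem:dir}
Let $u$ be uniform on the unit sphere. The measure $\sum_iu_i^2\delta_{\sigma_i}$ satisfies the large deviation upper bound with speed $p/2$ and rate $\KL(H\|\cdot)$. It also satisfies the lower bound if every non-degenerate subinterval of $[a,b]$ contains some $\sigma_i$ for all large $N$.
\end{lemma}
\begin{proof}
Fix $\nu$. Partition $[a,b]$ into finitely many non-degenerate intervals $B_l$ whose common endpoints are not atoms of $H+\nu$, and let $B_l$ contain $p_l$ of the $\sigma_i$. The masses $x_l$ of the intervals with $p_l\ge1$ are Dirichlet with parameters $p_l/2$, and the other masses vanish. By Stirling's formula, $(x_l)$ satisfies the upper bound with rate $\sum_lH(B_l)\log(H(B_l)/x_l)$, and also the lower bound if all $p_l\ge1$. At $x_l=\nu(B_l)$, the supremum of this rate over partitions is $\KL(H\|\nu)$.

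Measures in a small ball around $\nu$ have interval masses close to those of $\nu$. This gives the upper bound for small balls, and compactness extends it to closed sets. Conversely, for a fine partition, closeness of the interval masses implies closeness in $W_1$. This gives the lower bound.
\end{proof}

\section{Proof of Lemma~\ref{lem:var}}

The function $J_\lambda$ is upper semicontinuous on a compact set and finite at $H$. So it has a maximizer $\nu$, and $H\ll\nu$. Let $m_j=\int\sigma^jd\nu$ and
\[
Q(\sigma)=\lambda+(1-\alpha-\lambda m_{-1})\sigma+\alpha\sigma^2/m_1 .
\]

\paragraph*{Optimality Conditions.}
Differentiate $J_\lambda$ along $(1+s\varphi)\nu$, where $\varphi$ is bounded and $\int\varphi\,d\nu=0$. This shows that $dH/d\nu-\lambda/\sigma-\alpha\sigma/m_1$ is constant $\nu$-almost everywhere. Integrating against $\nu$ identifies the constant, and we obtain
\begin{equation}\label{eq:kkt}
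Q(\sigma)\,\nu(d\sigma)=\sigma H(d\sigma).
\end{equation}
Next let $\nu_s=(1-s)\nu+s\delta_x$ with $x\in[a,b]$. Since $\KL(H\|\nu_s)\le\KL(H\|\nu)-\log(1-s)$, we have $J_\lambda(\nu_s)-J_\lambda(\nu)\ge-sQ(x)/x+o(s)$. Hence $Q\ge0$ on $[a,b]$.

For $z\in\mathbb C\setminus[a,b]$ let $F(z)=\int\sigma(\sigma-z)^{-1}d\nu$. We have the identity
\[
\sigma\,\frac{Q(\sigma)-Q(z)}{\sigma-z}=Q(\sigma)-\lambda+\frac{\alpha z\sigma}{m_1}.
\]
Integrating it against $\nu$ and using \eqref{eq:kkt} gives
\begin{equation}\label{eq:factor}
Q(z)F(z)=\int\frac{\sigma^2dH}{\sigma-z}-\int\sigma\,dH+\lambda-\alpha z=\lambda-\psi(z).
\end{equation}

\paragraph*{Uniqueness.}
Let $\nu_1,\nu_2$ be maximizers. By \eqref{eq:factor}, the rational function $Q_1/Q_2$ equals $F_2/F_1$ off $[a,b]$. It is positive at infinity. It takes values in $[0,\infty]$ on $[a,b]$, because $Q_1,Q_2\ge0$ there. It is positive on the rest of the real line, where $F_1$ and $F_2$ have the same sign. Off the real line, $F_1$ and $F_2$ lie in the same open half-plane, so their ratio is not $-1$.

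Thus $Q_1/Q_2$ omits the value $-1$ on the Riemann sphere, and so it is constant. Then $F_1$ and $F_2$ are proportional, hence so are $\nu_1$ and $\nu_2$, and $\nu_1=\nu_2$.

Since $|J_\lambda-J_{\lambda'}|\le|\lambda-\lambda'|/a$ wherever these are finite, every limit point of $K_{\lambda'}$ as $\lambda'\to\lambda$ maximizes $J_\lambda$. This proves continuity.

\paragraph*{Explicit Forms.}
We have $\operatorname{Im}\psi(z)=\operatorname{Im}z\,(\alpha-\int\sigma^2|\sigma-z|^{-2}dH)$. So $\lambda=\psi(\omega)$ is real for $\omega\in\Gamma$, and the imaginary part of $\psi(\omega)/\omega$ gives $\lambda=|\omega|^2\int\sigma|\sigma-\omega|^{-2}dH>0$. As $F(\omega)\ne0$, \eqref{eq:factor} gives $Q(\omega)=0$. Since $Q(0)=\lambda$, we get $Q(\sigma)=\lambda|\sigma-\omega|^2/|\omega|^2$, and (a) follows from \eqref{eq:kkt}.

For $\lambda=0$ and $\alpha\le1$, \eqref{eq:kkt} reads $(\alpha/m_1)(\sigma+\kappa)\nu=H$ with $\kappa=(1-\alpha)m_1/\alpha$. Hence $\int\sigma(\sigma+\kappa)^{-1}dH=\alpha$, which proves (b). \qed

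\section{Large Deviations for One Eigenvector}

\begin{proposition}\label{prop:one}
Let $n_\varepsilon$ be the number of indices $k$ with $\lambda_k\le\Lambda$ and $W_1(P_{u_k},K_{\lambda_k})\ge\varepsilon$. For every $\varepsilon>0$ there is $c_1>0$ such that $\E n_\varepsilon\le e^{-c_1p}$ for large $N$.
\end{proposition}

The law of $(\lambda_k,Vu_k)_{k\le p}$ given $V$ does not depend on $V$. In this appendix we therefore take $V=I$, so that $\Sigma=A^{-1}$.

For a unit vector $u$, let $A_u$ be the compression of $A$ to $u^\perp$. For a positive definite $A'$ of size $p-1$, let $X'$ have $N'$ independent $\mathcal N(0,(pA')^{-1})$ rows, and define
\[
\Delta_\lambda(A')=
\begin{cases}
(\det A')^{1/2}\ \E\,|\det(\lambda-X'{X'}\tran)|,\quad N'=N-1,&\text{if }\lambda>0,\\
\E\,[\det(X'{X'}\tran)^{1/2}],\quad N'=N,&\text{if }\lambda=0\text{ and }p>N.
\end{cases}
\]

\begin{lemma}\label{lem:kr}
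There is a measure $\mathfrak m$ on $[0,\infty)$, depending only on $(N,p)$ and charging $0$ only if $p>N$, such that for all Borel $\varphi\ge0$,
\[
\E\sum_{k=1}^p\varphi(\lambda_k,u_k)=\iint\varphi(\lambda,u)\,\Omega_\lambda(u)\,\Delta_\lambda(A_u)\,du\,\mathfrak m(d\lambda).
\]
Here $du$ is the uniform law on the sphere and $\Omega_\lambda(u)=(u\tran\Sigma u)^{-N/2}e^{-p\lambda u\tran Au/2}$.
\end{lemma}
\begin{proof}
List the $\min(N,p)$ non-zero eigenvalues first, in random order, and let $O$ be the corresponding matrix of eigenvectors. For $\Sigma=I$, the matrix $O$ is Haar distributed and independent of the eigenvalues, which have the Laguerre density. Multiplying by the likelihood ratio, the joint density for general $\Sigma$ is
\begin{equation}\label{eq:joint}
c_{N,p}\,(\det A)^{N/2}e^{-p\Tr(AG)/2}\,\mathcal L_{N,p},\qquad
\mathcal L_{N,p}=\prod_i\lambda_i^{(|N-p|-1)/2}\prod_{i<j}|\lambda_i-\lambda_j| ,
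\end{equation}
where the products run over the non-zero eigenvalues.

Fix one column $u$ of $O$ and its eigenvalue $\lambda$. Let $G'$ be the restriction of $G$ to $u^\perp$, with non-zero eigenvalues $\lambda_i'$. Then $\Tr(AG)=\lambda u\tran Au+\Tr(A_uG')$, and
\[
\mathcal L_{N,p}=
\begin{cases}
\lambda^{(|N-p|-1)/2}\prod_i|\lambda-\lambda_i'|\cdot\mathcal L_{N-1,p-1}(\lambda')&\text{if }\lambda>0,\\
\prod_i(\lambda_i')^{1/2}\cdot\mathcal L_{N,p-1}(\lambda')&\text{if }\lambda=0.
\end{cases}
\]
Integrate out $G'$ using \eqref{eq:joint} for the sizes $(N',p-1)$. Up to a factor that depends only on $(\lambda,N,p)$, this produces $(\det A_u)^{-N'/2}$ times the expectation in the definition of $\Delta_\lambda(A_u)$. Finally, $\det A=\det A_u/(u\tran\Sigma u)$ by Cramer's rule.
\end{proof}

We will not need to evaluate $\Delta_\lambda$, only to know that it varies slowly.

\begin{lemma}\label{lem:slow}
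If $A'$ and $A''$ have ordered eigenvalues $a_j',a_j''\in[1/b,1/a]$, then, uniformly in $\lambda$,
\[
|\log\Delta_\lambda(A')-\log\Delta_\lambda(A'')|\le C\sqrt p\,\sum_j|a_j'-a_j''| .
\]
\end{lemma}
\begin{proof}
By orthogonal invariance we may take $A'$ diagonal. The columns $x_j\sim\mathcal N(0,I/(pa_j'))$ of $X'$ are then independent. Let $\Theta\ge0$ be the random variable whose expectation appears in $\Delta_\lambda$. Differentiating the Gaussian density gives
\[
\frac{\partial\,\E\Theta}{\partial\log a_j'}=\E[\Theta\zeta_j],\qquad
\zeta_j=\tfrac12\big(N'-pa_j'\|x_j\|^2\big),\qquad\E\zeta_j^2=N'/2 .
\]
The column $x_j$ enters $X'{X'}\tran$ through the rank-one term $x_jx_j\tran$. So, given the other columns, $\Theta^2$ is a polynomial of degree at most $4$ in $x_j$. All $L^q$ quasi-norms, $0<q<\infty$, of Gaussian polynomials of bounded degree are equivalent, with constants independent of the dimension \cite[Theorem~5.10]{janson}. Writing $\E_j$ for the expectation over $x_j$, we get $(\E_j\Theta^2)^{1/2}\le C\,\E_j\Theta$.

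By Cauchy--Schwarz, $|\E[\Theta\zeta_j]|\le C\sqrt p\,\E\Theta$. The factor $(\det A')^{1/2}$ adds $1/2$ to the logarithmic derivative. Now integrate along the segment between the two spectra.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Form a second spectrum $\tilde\sigma$ by replacing $k=\lceil p^{1/4}\rceil$ of the $\sigma_i$ with an equally spaced grid in $[a,b]$, and mark the associated objects with a tilde. The limit $H$ is unchanged, and $\tilde\sigma$ satisfies the condition for the lower bound in Lemma~\ref{lem:dir}.

For any unit vectors $u$ and $u'$, interlacing shows that the eigenvalue counting functions of $A_u$ and $\tilde A_{u'}$ differ by at most $k+2$. The $\ell_1$ distance between their ordered eigenvalues is the integral of the absolute difference of these functions, so it is at most $(k+2)/a$. By Lemma~\ref{lem:slow},
\begin{equation}\label{eq:compare}
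\Delta_\lambda(A_u)\le e^{Cp^{3/4}}\Delta_\lambda(\tilde A_{u'}).
\end{equation}

We claim that there is $c_1>0$ such that, for large $N$ and all $\lambda\in[0,\Lambda]$,
\begin{equation}\label{eq:ratio}
\int_{W_1(P_u,K_\lambda)\ge\varepsilon}\Omega_\lambda(u)\,du\ \le\ e^{-2c_1p}\int\tilde\Omega_\lambda(u)\,du .
\end{equation}
Otherwise there is a subsequence with $\lambda^{(N)}\to\lambda$ along which the ratio of the two integrals is at least $e^{-o(p)}$. Uniformly in $u$,
\[
\tfrac2p\log\Omega_{\lambda^{(N)}}(u)=-\lambda\int\sigma^{-1}dP_u-\alpha\log\int\sigma\,dP_u+o(1),
\]
and similarly for $\tilde\Omega$. The domain on the left of \eqref{eq:ratio} is eventually contained in $\{W_1(P_u,K_\lambda)\ge\varepsilon/2\}$. By Lemma~\ref{lem:dir} and Varadhan's lemma, the exponential rate of the left integral, at speed $p/2$, is at most $\sup\{J_\lambda(\nu):W_1(\nu,K_\lambda)\ge\varepsilon/2\}$. The rate of the right integral is at least $J_\lambda(K_\lambda)$. By Lemma~\ref{lem:var} and upper semicontinuity, the first number is strictly smaller. This contradiction proves \eqref{eq:ratio}.

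Combining Lemma~\ref{lem:kr} with \eqref{eq:compare} and \eqref{eq:ratio},
\[
\E n_\varepsilon\le e^{Cp^{3/4}-2c_1p}\iint\tilde\Omega_\lambda(u)\Delta_\lambda(\tilde A_u)\,du\,\mathfrak m(d\lambda)=p\,e^{Cp^{3/4}-2c_1p}.
\]
The equality is Lemma~\ref{lem:kr} for $\tilde\sigma$ with $\varphi=1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:profile}}

The following bound holds for every data matrix and in every dimension. It says that $f(\Sigma)$ and $G$ nearly commute when tested on blind vectors.

\begin{lemma}\label{lem:comm}
Fix $G$, vectors $q,q'$ of norm at most one, and a $1$-Lipschitz function $f$ on $[a,b]$. Let $V$ have density \eqref{eq:post}, and let $Z=q\tran(f(\Sigma)G-Gf(\Sigma))q'$. Then for all real $\theta$,
\[
\E e^{\theta Z}\le\exp\big(2b^3\|G\|\theta^2/p\big).
\]
\end{lemma}
\begin{proof}
Write $B^V=VBV\tran$ for a fixed matrix $B$, and put $f_i=f(\sigma_i)$ and $a_i=1/\sigma_i$. For $i<j$, let $\partial_{ij}$ be the derivative at $s=0$ along $V\mapsto e^{sE_{ij}}V$, where $E_{ij}$ has entry $1$ at $(i,j)$, entry $-1$ at $(j,i)$, and zeros elsewhere. Then $\partial_{ij}B^V=E_{ij}B^V-B^VE_{ij}$. For symmetric $B$ and any vector $g$, this gives
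\begin{equation}\label{eq:deriv}
\partial_{ij}\Tr(\diag(g)B^V)=2(g_i-g_j)B^V_{ij}.
\end{equation}
By invariance of Haar measure, every smooth $\Psi$ therefore satisfies
\begin{equation}\label{eq:ibp}
\E\,\partial_{ij}\Psi=p(a_i-a_j)\,\E[\Psi\,G^V_{ij}].
\end{equation}

Let $Y=q{q'}\tran-q'q\tran$, and let $B$ be the symmetric part of $Gq'q\tran-q'q\tran G$. Then $\|Y\|_F\le2$, $\|B\|_F\le2\|G\|$, and
\[
Z=\sum_{i<j}(f_i-f_j)G^V_{ij}Y^V_{ij}=\Tr(\diag(f)B^V).
\]
Since $Y^V$ is antisymmetric, $\partial_{ij}Y^V_{ij}=Y^V_{jj}-Y^V_{ii}=0$.

Let $\gamma_{ij}=(f_i-f_j)/(a_i-a_j)$, with $\gamma_{ij}=0$ if $a_i=a_j$, so that $|\gamma_{ij}|\le b^2$. Apply \eqref{eq:ibp} to $\Psi=\gamma_{ij}Y^V_{ij}e^{\theta Z}$ and sum over $i<j$:
\[
p\,\E[Ze^{\theta Z}]=\theta\,\E\Big[e^{\theta Z}\sum_{i<j}\gamma_{ij}Y^V_{ij}\,\partial_{ij}Z\Big].
\]
By \eqref{eq:deriv}, $|\partial_{ij}Z|\le2b|B^V_{ij}|$. So the sum is at most $b^3\|Y\|_F\|B\|_F\le4b^3\|G\|$ in absolute value. Hence $|\frac{d}{d\theta}\log\E e^{\theta Z}|\le4b^3\|G\||\theta|/p$, and we integrate.
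\end{proof}

We turn to the theorem. The $1$-Lipschitz functions on $[a,b]$ with $f(a)=0$ have finite uniform nets of every radius. It is therefore enough to fix one such $f$, put $g(\lambda)=\int f\,dK_\lambda$, and show for every $\varepsilon>0$ that
\begin{equation}\label{eq:goal}
|v\tran(f(\Sigma)-g(G))v|\le4\varepsilon
\end{equation}
is overwhelming.

Let $\mathcal F$ be generated by $X$, $v$ and the basis $(u_k)$. We may draw the basis independently of $(V,v)$ given $X$, since the statement does not depend on its choice. Given $\mathcal F$, the matrix $V$ has density \eqref{eq:post}. We work on the event $\|G\|\le\Lambda$. Take $c_1$ from Proposition~\ref{prop:one}. Choose $\eta>0$ so that $2\eta/a\le c_1/2$ and so that $g$ varies by at most $\varepsilon$ on subintervals of $[0,\Lambda]$ of length $\eta$.

\paragraph*{Vectors in a Narrow Window.}
Call a unit vector $u$ \emph{bad} if $|u\tran(f(\Sigma)-g(G))u|>2\varepsilon$. Let $u$ be an $\mathcal F$-measurable unit vector in the spectral subspace of $G$ for $[x-\eta/2,x+\eta/2]$. Pick an eigenvector $u_k$ in this subspace. If $u$ is bad, then $|u\tran f(\Sigma)u-g(\lambda_k)|>\varepsilon$.

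Let $R=I-2zz\tran$ be the reflection that exchanges $u$ and $u_k$, with $R=I$ if they are equal. The unit vector $z$ lies in the same subspace, so $\|(G-x)z\|\le\eta/2$. Therefore
\[
RGR-G=-2zz\tran(G-x)-2(G-x)zz\tran+4\big(z\tran(G-x)z\big)zz\tran
\]
has nuclear norm at most $4\eta$. The map $V\mapsto VR$ preserves Haar measure, exchanges $Vu$ and $Vu_k$, and changes $\rho$ by a factor at most $e^{2\eta p/a}$. It follows that
\begin{equation}\label{eq:window}
\Prob(u\text{ is bad}\mid\mathcal F)\le e^{2\eta p/a}\,\Prob\big(|u_k\tran f(\Sigma)u_k-g(\lambda_k)|>\varepsilon\mid\mathcal F\big)\le e^{c_1p/2}\,\E[n_\varepsilon\mid\mathcal F].
\end{equation}

\paragraph*{Splitting into Windows.}
Let $\chi(x)=\sqrt2\cos(\pi x)\mathbf 1_{|x|\le1/2}$, so that $\int\chi^2=1$. Define $v_x=\eta^{-1/2}\chi((G-x)/\eta)v$. Then
\[
\int\|v_x\|^2dx=1,\qquad\int v_x\tran g(G)v_x\,dx=v\tran g(G)v .
\]
Let $\xi$ be the integral of $\|v_x\|^2$ over those $x$ for which $v_x/\|v_x\|$ is bad. By \eqref{eq:window} and Proposition~\ref{prop:one}, $\E[\xi\mathbf 1_{\|G\|\le\Lambda}]\le e^{-c_1p/2}$. By Markov's inequality, the following bound is overwhelming:
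\begin{equation}\label{eq:split}
\Big|\int v_x\tran f(\Sigma)v_x\,dx-v\tran g(G)v\Big|\le2\varepsilon+2b\xi\le3\varepsilon .
\end{equation}

\paragraph*{Recombining the Windows.}
Let $\tau$ be an auxiliary random variable with density $|\wh\chi|^2/(2\pi)$, where $\wh\chi$ is the Fourier transform. By Plancherel's theorem, $\E e^{is\tau}=\int\chi(x)\chi(x+s)\,dx$ and $\E\tau^2=\int(\chi')^2=\pi^2$. Put $\varphi(s)=v\tran e^{-isG}f(\Sigma)e^{isG}v$. Expanding in the eigenbasis of $G$ gives
\[
\int v_x\tran f(\Sigma)v_x\,dx-v\tran f(\Sigma)v=\E_\tau[\varphi(\tau/\eta)-\varphi(0)]=\E_\tau\int_0^{\tau/\eta}\varphi'(s)\,ds .
\]
Now $\varphi'(s)=-2q\tran(f(\Sigma)G-Gf(\Sigma))q'$ with $q=\cos(sG)v$ and $q'=\sin(sG)v$. By Lemma~\ref{lem:comm}, its sub-Gaussian norm given $\mathcal F$ is at most $C/\sqrt p$ for every $s$. By the triangle inequality for that norm, the last display has sub-Gaussian norm at most $C/(\eta\sqrt p)$. So it is at most $\varepsilon$ in absolute value, except with probability $2e^{-\varepsilon^2\eta^2p/C}$. Together with \eqref{eq:split}, this proves \eqref{eq:goal}. \qed

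\section{Proof of Theorem~\ref{thm:main}}

We first record the consequences of Assumption~\ref{as:spec}.

\begin{lemma}\label{lem:support}
Under Assumption~\ref{as:spec}:
\begin{enumerate}[label=(\alph*)]
\item There is $C_0$ such that $H/C_0\le K_\lambda\le C_0H$ for all $\lambda\in\supp\mu$. The functions $h_\ts$ and $h_\tr$ are continuous on $\supp\mu$, and $r_-$ and $r_+$ are the minimum and maximum of $h_\ts/h_\tr$.
\item For every $\varepsilon>0$, the event $\max_k|\lambda_k-\lambda_k^\flat|\le\varepsilon$ is overwhelming.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The set $\Gamma$ is bounded. By Fatou's lemma and Assumption~\ref{as:spec}(b), its closure does not meet $\supp H$. So $\sigma/|\sigma-\omega|^2$ lies between two positive constants on $\supp H\times\Gamma$. Lemma~\ref{lem:var} now gives the bounds on $\psi(\Gamma)$, and at $0$ when $\beta\ge1$. They extend to $\supp\mu$ by weak continuity. Continuity of $h_\ts$ follows by approximating $\bar t$ in $L^1(H)$ by continuous functions. The last claim then follows from \eqref{eq:r}.

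(b) We use two known results. First, $x>0$ lies outside $\supp\mu$ if and only if $x=\psi(z)$ for a real $z\notin\supp H\cup\{0\}$ with $\psi'(z)>0$ \cite{sc}. Second, let $\psi_N$ and $\mu_N$ be defined as $\psi$ and $\mu$, with $N/p$ and the empirical law of the $\sigma_i$ in place of $\alpha$ and $H$. If a compact interval in $(0,\infty)$ has a neighborhood that avoids $\supp\mu_N$ for all large $N$, then with probability tending to one it contains no eigenvalue of $G$ \cite{bs}.

By Assumption~\ref{as:spec}(a), $\psi_N\to\psi$ and $\psi_N'\to\psi'$ locally uniformly off $\supp H$. So every $x>0$ outside $\supp\mu$ lies in the interior of such an interval. If $0\notin\supp\mu$, then $\alpha>1$, and \eqref{eq:ds} excludes eigenvalues near $0$. By compactness, $\max_k\dist(\sqrt{\lambda_k},\sqrt{\supp\mu})\to0$ in probability. This maximum is a $\sqrt b$-Lipschitz function of $U$, so Gaussian concentration gives the exponential bound.
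\end{proof}

\subsection*{Part (a)}

First let $v$ be blind. Set $\bar\nu=\sum_k(u_k\tran v)^2K_{\lambda_k^\flat}$. Then $\bar\nu\le C_0H$ and $v\tran h_\ts(G)v=\int\bar t\,d\bar\nu$. By Theorem~\ref{thm:profile}, Lemma~\ref{lem:support}(b) and the continuity of $K_\lambda$, the event $W_1(P_v,\bar\nu)\le\varepsilon'$ is overwhelming for every $\varepsilon'>0$. It remains to show that $v$ cannot distinguish directions with nearly equal $\sigma_i$ and different $t_i$.

\paragraph*{Blocks of the Population Spectrum.}
Partition $[a,b]$ into $n$ intervals $B_l$ of length at most $2b/n$, whose common endpoints are not atoms of $H$. We will fix $n$ large, and then $\gamma>0$ small. Group the coordinates into blocks according to the interval containing $\sigma_i$, ignoring empty blocks. Let block $l$ have size $p_l$, let $t^{(l)}$ be the average of its $t_i$, and fix $\sigma^{(l)}\in B_l$. Write the $l$-th block of $Vv$ as $\sqrt{x_l}\,\theta_l(V)$, where $\theta_l(V)$ is a unit vector. Then
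\begin{equation}\label{eq:blocks}
v\tran Tv=\sum_lx_lt^{(l)}+\Xi(x,\theta(V)),\qquad \Xi(x,\theta)=\sum_lx_l\,\theta_l\tran D_l\theta_l,
\end{equation}
where $D_l=\diag(t_i-t^{(l)})$ is traceless and has norm at most $b$.

Let $G_l$ be the $l$-th diagonal block of $VGV\tran$, minus $(N/p)\sigma^{(l)}I$. Consider the event $\mathcal A$ on which
\[
\max_l|x_l-\bar\nu(B_l)|\le\gamma\qquad\text{and}\qquad\sum_l\|G_l\|\le C\sqrt n .
\]
This event is overwhelming. For the first condition, note that $x_l=P_v(B_l)$ and $\bar\nu\le C_0H$, and sandwich $\mathbf 1_{B_l}$ between Lipschitz functions that are close in $L^1(H)$. For the second, $VGV\tran=\diag(\sigma)^{1/2}U\tran U\diag(\sigma)^{1/2}$. So \eqref{eq:ds} with $s=n^{-1/2}$ gives $\|G_l\|\le C(\sqrt{p_l/p}+n^{-1/2})$, and we sum using Cauchy--Schwarz.

Let $\bar t_n$ be the function that equals the $H$-average of $\bar t$ on each $B_l$ with $H(B_l)>0$. For these $l$, the number $t^{(l)}$ converges to that average. Thus, on $\mathcal A$,
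\begin{equation}\label{eq:mean}
\Big|\sum_lx_lt^{(l)}-\int\bar t\,d\bar\nu\Big|\le bn\gamma+C_0\|\bar t_n-\bar t\|_{L^1(H)}+o(1),
\end{equation}
and $\|\bar t_n-\bar t\|_{L^1(H)}\to0$ as $n\to\infty$.

\paragraph*{Randomizing the Directions.}
Condition on $(X,v)$, and let $\theta=(\theta_l)$ be independent uniform unit vectors. Let $R$ be block diagonal, its block $R_l$ being the reflection that exchanges $\theta_l(V)$ and $\theta_l$, or the identity if they are equal. Under Haar measure, $\theta(V)$ has the same law as $\theta$, and left multiplication by $R$ carries the law of $V$ given one value of $\theta(V)$ to its law given the other. Hence the involution $(V,\theta)\mapsto(RV,\theta(V))$ preserves the product of Haar measure and the law of $\theta$. It also leaves $x$ and $\mathcal A$ unchanged.

The matrix $R_lG_lR_l-G_l$ is traceless and has rank at most two, so its nuclear norm is at most $4\|G_l\|$. The $l$-th block of $A$ is within $C/n$ of a multiple of the identity. On $\mathcal A$, we obtain
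\[
|\log\rho(RV)-\log\rho(V)|\le\frac{Cp}{n}\sum_l\|G_l\|\le\frac{Cp}{\sqrt n}.
\]
Changing variables gives
\begin{equation}\label{eq:swap}
\Prob\big(\mathcal A,\ |\Xi(x,\theta(V))|>2\varepsilon\big)\le e^{Cp/\sqrt n}\ \Prob\big(\mathcal A,\ |\Xi(x,\theta)|>2\varepsilon\big).
\end{equation}

Take $\gamma$ so small that $bn\gamma\le\varepsilon$, and that $\gamma\le C_0H(B_l)/2$ whenever $H(B_l)>0$. On $\mathcal A$, the blocks with $H(B_l)=0$ contribute at most $\varepsilon$ to $|\Xi|$. The other blocks satisfy $x_l\le2C_0p_l/p$ for large $N$. By concentration on the sphere, the variables $\theta_l\tran D_l\theta_l$ are independent, centered and sub-Gaussian with variance proxy $C/p_l$. The contribution of these blocks therefore has variance proxy $C\sum_lx_l^2/p_l\le C/p$, with $C$ independent of $n$. So \eqref{eq:swap} is at most
\[
2\exp\big(Cp/\sqrt n-\varepsilon^2p/C\big).
\]
Choose $n$ so that this exponent is negative and $C_0\|\bar t_n-\bar t\|_{L^1(H)}\le\varepsilon$. By \eqref{eq:blocks} and \eqref{eq:mean}, the event $|v\tran Tv-v\tran h_\ts(G)v|\le5\varepsilon$ is overwhelming. This proves the blind case.

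\paragraph*{Side Information.}
For general $v$, let $\mathbb Q$ be the law of $(X,V,v')$, where $v'$ is drawn from the law of $v$ given $X$, conditionally independently of $V$. The vector $v'$ is blind, so the failure event $\mathcal B$ has $\mathbb Q(\mathcal B)\le e^{-cp}$. The relative entropy of the law of $(X,V,v)$ with respect to $\mathbb Q$ is $I(V;v\mid X)$. The data processing inequality gives
\[
\Prob(\mathcal B)\log\frac1{\mathbb Q(\mathcal B)}\le I(V;v\mid X)+\log2,
\]
which proves part (a).

\subsection*{Part (b)}

Apply part (a) to $w^0$, $\wh w$ and $w^0+\wh w$ after normalizing them, replacing a zero vector by a fixed unit vector. By polarization, $M-\frac1p[w^0\ \wh w]\tran h_\ts(G)[w^0\ \wh w]\to0$ in probability. Both matrices are positive semidefinite and bounded in probability, and $\Phi$ is uniformly continuous on compact sets.

\subsection*{Part (c)}

Apply part (a) to $e/\|e\|$, once for $T$ and once for $\Sigma$, which is the case $t=\sigma$. The bounds follow from $r_-h_\tr\le h_\ts\le r_+h_\tr$ and $\Sigma\succeq aI$.

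For attainment, let $\lambda_\pm\in\supp\mu$ be points where $h_\ts/h_\tr$ equals $r_\pm$. Since the eigenvalue distribution of $G$ converges to $\mu$, there are distinct indices $k_\pm$, depending on $X$, with $\lambda_{k_\pm}\to\lambda_\pm$ in probability. For $s\in[0,1]$, the unit vector $e=\sqrt{1-s}\,u_{k_-}+\sqrt s\,u_{k_+}$ is blind. By part (a) and Lemma~\ref{lem:support}(a), in probability,
\[
e\tran Te\to(1-s)h_\ts(\lambda_-)+sh_\ts(\lambda_+),\qquad
e\tran\Sigma e\to(1-s)h_\tr(\lambda_-)+sh_\tr(\lambda_+).
\]
The ratio of the limits covers $[r_-,r_+]$ as $s$ varies.

\subsection*{Part (d)}

Let $B=T-r_+\Sigma$ and $u=u_{k_+}$. Then $\|B\|\le C$, and $u\tran Bu\to0$ in probability. Apply part (a) with a test spectrum proportional to $(t_i-r_+\sigma_i)^2$, and use $K_\lambda\ge H/C_0$. With probability tending to one,
\[
\|Bu\|^2\ge\frac{\E(S_\ts^2-r_+S_\tr^2)^2}{2C_0}>0 .
\]

Split the coordinates of $\R^p$ into $m=\lceil4/\delta\rceil$ groups of size at most $p/m+1$. Let $\mathcal C$ be the union of $1/2$-nets of the unit spheres of these groups, chosen so that $|\mathcal C|\le m5^{p/m+1}$. This is at most $e^{\delta p}$ for large $N$. Some group carries at least a fraction $1/m$ of $\|Bu\|^2$. So the maximizer $q\in\mathcal C$ of $q\tran Bu$ satisfies, with probability tending to one,
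\[
q\tran Bu\ge\frac{\|Bu\|}{2\sqrt m}\ge c_2\sqrt\delta,
\]
where $c_2>0$ does not depend on $\delta$.

Put $e_+=u+s\sqrt\delta\,q$ with $s=\min(1/2,c_2/C)$. Since $u$ is blind, $I(V;e_+\mid X)\le\log|\mathcal C|\le\delta p$. With probability tending to one,
\[
e_+\tran Be_+\ge u\tran Bu+2sc_2\delta-Cs^2\delta\ge sc_2\delta/2 .
\]
Dividing by $e_+\tran\Sigma e_+\le4b$ gives the claim for $e_+$. The same construction with $B=r_-\Sigma-T$ and $u=u_{k_-}$ gives $e_-$. \qed

\end{document}
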